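# Weak convergence of Mann's mean value iteration for continuous pseudocontractive self-mappings of a ball in real $L^p$, $1<p<\infty$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a real $L^p$ space with $1<p<\infty$ and $p\neq2$. Let $C$ be a closed ball or a nonexpansive retract of $X$, for instance $X$ itself, and let $T:C\to C$ be a continuous pseudocontractive mapping with a fixed point. We prove that every solution of $u'=Tu-u$ converges weakly to a fixed point of $T$. If $T$ grows at most linearly, which is automatic for bounded $C$, the same is true of the Mann iteration whenever $\sum\alpha_n=\infty$ and $\sum\alpha_n^{\min\{p,2\}}<\infty$. No Lipschitz condition, modulus of continuity or compactness is assumed. Both statements are known to fail for $p=2$. We show that for $p\ne2$ they fail if continuity is weakened to demicontinuity. An application to common points of $F(T)$ and $(A+B)^{-1}(0)$ is given.

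**MSC:** 47H06; 47H20; 47J25; 46E30

**Keywords:** Mann iteration; pseudocontractive mappings; accretive mappings; nonexpansive semigroups; weak convergence

## 1 Introduction

Let $X=L^p(\mu)$ be a real Lebesgue space over an arbitrary measure, with $1<p<\infty$, and put $j(x)=|x|^{p-1}\operatorname{sgn}x$. Let $C\subset X$ be nonempty, closed and convex. A mapping $A:C\to X$ is *accretive* if

$$\langle Ax-Ay,\,j(x-y)\rangle\ge0\qquad(x,y\in C).\tag{1.1}$$

For $p=2$ this is monotonicity. A mapping $T:C\to C$ is *pseudocontractive* if $I-T$ is accretive, and *demicontinuous* if $x_n\to x$ implies $Tx_n\rightharpoonup Tx$. Every nonexpansive mapping is a continuous pseudocontraction. The set $F(T)$ of fixed points is the set of equilibria of

$$u'(t)=Tu(t)-u(t),\tag{1.2}$$

and the explicit Euler scheme for (1.2) is the *Mann iteration* [1]

$$x_1\in C,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n,\qquad\alpha_n\in(0,1].\tag{1.3}$$

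Mann's mean value process is the case $\alpha_n=1/(n+1)$.

For nonexpansive $T$ with a fixed point, Reich [2] proved that (1.3) converges weakly when $\sum\alpha_n(1-\alpha_n)=\infty$. To handle Lipschitzian pseudocontractions of compact convex sets in Hilbert space, Ishikawa [3] added a second evaluation of $T$ to each step. It remained open for many years whether (1.3) itself suffices for continuous, or at least Lipschitzian, pseudocontractions (see [4]). Chidume and Mutangadura [5] showed that it does not. They constructed a Lipschitzian pseudocontraction of the Euclidean disc whose only fixed point is $0$, and for which no Mann sequence with $x_1\ne0$ tends to $0$.

Explicit methods for this class therefore rely on an additional evaluation of $T$, or on an anchor term as in [6, 7]. Shahzad and Zegeye used both devices in the following result.

**Theorem SZ** [8] *Let $C$ be a closed convex subset of a real Hilbert space. Suppose that $T:C\to C$ is Lipschitzian and pseudocontractive, $A$ is inverse strongly monotone on $C$, $B$ is maximal monotone with domain in $C$, and $\mathcal F=F(T)\cap(A+B)^{-1}(0)\neq\emptyset$. For suitable parameters, which depend on the Lipschitz constant of $T$, the scheme*

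$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nTx_n,\\ x_{n+1}=P_C\big[(1-\alpha_n)\big(\theta_nx_n+\delta_nTy_n+\gamma_n(I+\lambda_nB)^{-1}(I-\lambda_nA)x_n\big)\big]\end{cases}\tag{1.4}$$

*converges in norm to the element of $\mathcal F$ of least norm.*

The situation for (1.2) is similar. When a fixed point exists, the time averages of a solution converge weakly [9, 10], but the classical convergence theorems for the solution itself need further hypotheses [11, 12]. The obstruction is rotation, and there is evidence that it is tied to Euclidean geometry. Lemmens and van Gaans [13] proved that bounded orbits of nonexpansive self-mappings are asymptotically periodic in every strictly convex *finite-dimensional* space without a contractively complemented Euclidean plane. Finite-dimensional flows are studied in [14]. Glück [15] proved that eventually norm continuous *linear* contraction semigroups on real $L^p$ converge strongly when $p\notin\{1,2,\infty\}$.

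This suggests the following question. *In infinite-dimensional $L^p$ with $p\ne2$, do* (1.2) *and* (1.3) *converge for nonlinear pseudocontractions, and how regular must $T$ be?*

We show that continuity is enough for weak convergence and that demicontinuity is not. Some restriction on $C$ is unavoidable, because $L^p$ may contain Euclidean discs. For real $r_1,r_2,r_3$, let $M(r_1,r_2,r_3)$ be the minimizer of $r\mapsto\sum_i|r-r_i|^p$. A subset of $X$ or of $\mathbb R^N$ is *stable* if it is closed under pointwise application of $M$. We call a nonempty closed convex set $C\subset X$ *admissible* if it is stable or is a closed ball.

The whole space, its positive cone and all order intervals are admissible. So is the range of any nonexpansive retraction $Q$ of $X$. Indeed, this range is closed and convex. If it contains $x_1,x_2,x_3$, then $Q$ does not increase $\sum_i\|\cdot-x_i\|^p$, so $Q$ fixes the unique minimizer $M(x_1,x_2,x_3)$.

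Let $p\ne2$, let $C$ be admissible, and let $T:C\to C$ be a continuous pseudocontraction with a fixed point. Theorem 3.2 states that every solution of (1.2) converges weakly to a fixed point. Theorem 3.3 gives the same conclusion for (1.3), provided that $\{x_n-Tx_n\}$ is bounded and

$$\sum\alpha_n=\infty,\qquad\sum\alpha_n^{q}<\infty,\qquad q:=\min\{p,2\}.\tag{1.5}$$

The proof has two parts. First, every weak cluster point of a solution lies on a complete orbit that is stationary in a distributional sense (Theorem 3.1). This is a nonlinear counterpart of a theorem of Foguel [16] on Hilbert space contractions, and a weak-topology counterpart of the description of $\omega$-limit sets by Dafermos and Slemrod [17]. Second, a nonconstant stationary orbit forces the existence of orbits carrying arbitrarily small ripples whose speed does not tend to zero. This contradicts the continuity of $T$ (Lemma 2.6).

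Several tools come from earlier work. Minimal points such as $M$ were studied by Beauzamy and Maurey [18], and Lemma 2.2 is modelled on the description of contractive subsets of $\ell^p$ by Davis and Enflo [19]. Lemma 2.4 uses the double limit idea behind the stability of $L^p$, due to Krivine and Maurey [20]. Lemma 2.5 extends to nonlinear means the asymptotic affinity of orbits found by Bruck [9].

## 2 Preliminaries

From now on $1<p<\infty$, $p\ne2$ and $q=\min\{p,2\}$. Let $Jx=\|x\|^{q-p}j(x)$, with $J0=0$, be the gradient of $\|x\|^q/q$. Since $L^p$ is $q$-uniformly smooth, there is a constant $c_p$, independent of $\mu$, such that (see [21])

$$\|Jx-Jy\|\le c_p\|x-y\|^{q-1},\tag{2.1}$$

$$\|x+y\|^q\le\|x\|^q+q\langle y,Jx\rangle+c_p\|y\|^q.\tag{2.2}$$

A *semigroup* on $C$ is a family of nonexpansive mappings $S(t):C\to C$, $t\ge0$, with $S(0)=I$ and $S(t+h)=S(t)S(h)$. Continuity in $t$ is not required. An *orbit* is a curve $t\mapsto S(t)x$. A *complete orbit* is a curve $b:\mathbb R\to C$ with $S(h)b(t)=b(t+h)$ for all $t\in\mathbb R$ and $h\ge0$.

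**Lemma 2.1** [22] *Let $C\subset X$ be closed and convex, and let $T:C\to C$ be continuous and pseudocontractive. For each $x\in C$, equation* (1.2) *has a unique $C^1$ solution $u:[0,\infty)\to C$ with $u(0)=x$, and $S(t)x=u(t)$ defines a semigroup on $C$.*

The common fixed points of this semigroup are the points of $F(T)$. Since $\|u(t+h)-u(t)\|$ is nonincreasing in $t$, so is $\|u'(t)\|$.

Let $\mathcal E_m$ be the space of continuous functions $\varphi:\mathbb R^m\to\mathbb R$ such that $\varphi(c\xi)=|c|^p\varphi(\xi)$ for all real $c$. We give it the supremum norm over the Euclidean unit sphere. For $\mathbf x\in X^m$ put

$$I_\varphi(\mathbf x)=\int\varphi(x_1,\dots,x_m)\,d\mu.$$

For each $\varepsilon>0$ there is $K_\varepsilon$ with $|\varphi(\xi)-\varphi(\eta)|\le\varepsilon|\xi|^p+K_\varepsilon|\xi-\eta|^p$. Hence $I_\varphi$ is uniformly continuous on bounded sets, with a modulus independent of $\mu$.

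A curve $b:\mathbb R\to X$ is *stationary* if $I_\varphi(b(t+h_1),\dots,b(t+h_m))$ is independent of $t$ for all $m$, all $\varphi\in\mathcal E_m$ and all real $h_i$. In particular, a stationary curve has constant norm.

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. As a Banach lattice, the ultrapower $X_{\mathcal U}$ is again a real $L^p$ space [23]. We write $[x_n]$ for its elements and identify $X$ with the constant sequences. A continuous positively homogeneous function of degree one on $\mathbb R^m$ is a uniform limit, on the sphere, of lattice-linear expressions, so it acts termwise on $X_{\mathcal U}$. Applying this to $(\varphi^{\pm})^{1/p}$ gives

$$I_\varphi([\mathbf x_n])=\lim_{\mathcal U}I_\varphi(\mathbf x_n).\tag{2.3}$$

Applying it to $M$ shows that the ultrapower of a stable set is stable. The ultrapower of a ball is a ball, so $C_{\mathcal U}$ is admissible whenever $C$ is. A semigroup on $C$ extends termwise to $C_{\mathcal U}$.

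The mean $M$ is symmetric and nondecreasing in each variable, and

$$M(cr_1+d,\,cr_2+d,\,cr_3+d)=cM(r_1,r_2,r_3)+d\qquad(c,d\in\mathbb R).\tag{2.4}$$

It is therefore 1-Lipschitzian for the maximum norm. It is *not additive*, because
$$M(1,0,0)=\big(1+2^{1/(p-1)}\big)^{-1}\ne\tfrac13 .$$
This is the only place where $p\ne2$ enters. Stability is preserved by translations, scalar multiples, closures, intersections, increasing unions and coordinate projections.

**Lemma 2.2** *Let $K\subset\mathbb R^N$, $N\ge2$, be nonempty, compact, convex and stable. If $y\in\mathbb R^N$ agrees on each pair of coordinates with some point of $K$, then $y\in K$.*

*Proof* The equation of a stable hyperplane involves at most two coordinates. To see this, translate the hyperplane to $\sum c_ix_i=0$ and suppose that $c_1c_2c_3\ne0$. Given $\xi,\eta\in\mathbb R^3$, apply $M$ to the three points

$$\big(\xi_k/c_1,\ \eta_k/c_2,\ -(\xi_k+\eta_k)/c_3,\ 0,\dots,0\big),\qquad k=1,2,3.$$

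By (2.4) we obtain $M(\xi)+M(\eta)=M(\xi+\eta)$, so $M$ would be additive.

We now use induction on $N$. The case $N=2$ is trivial.

Case 1. Suppose that $K$ has interior points. Then $K$ is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [24, Theorem 18.8]. Let $x+H$ be such a half-space, supporting $K$ at $x$. The set $H$ is the closure of $\bigcup_{c>0}c(K-x)$, so it is stable. Hence the hyperplane $H\cap(-H)$ is stable. Thus $x+H$ is defined by an inequality in at most two coordinates, and it contains $y$. It follows that $y\in K$.

Case 2. Suppose that $K$ has empty interior. Choose a minimal nonempty set $\Lambda$ of coordinates for which the projection $K_\Lambda$ has empty interior. Every nontrivial affine equation valid on $K_\Lambda$ involves all the coordinates in $\Lambda$, so the affine hull of $K_\Lambda$ is a hyperplane of $\mathbb R^\Lambda$. This hull is the increasing union of the dilates of $K_\Lambda$ about a relative interior point, and so it is stable. Therefore $|\Lambda|\le2$, and $y$ satisfies the equation of the hull. Fix $i\in\Lambda$. By induction, some $x\in K$ agrees with $y$ outside the coordinate $i$, and the equation then gives $x_i=y_i$. □

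We call $F:\mathbb R^m\to\mathbb R$ *homogeneous* if $F(c\xi)=cF(\xi)$ for all real $c$. Let $\mathcal M_m$ be the smallest set of functions on $\mathbb R^m$ that contains $0,\xi_1,\dots,\xi_m$ and is closed under convex combinations and under $M$. Its members are homogeneous and 1-Lipschitzian for the maximum norm. Put

$$\ell(\xi)=\frac{\xi_1+\dots+\xi_m}{m+1},\qquad\delta_m=\frac1{2m(m+1)},\qquad F^\theta=(1-\theta)\ell+\theta F.$$

By (2.4), the map $F\mapsto F^\theta$ commutes with $M$. It also commutes with convex combinations.

**Lemma 2.3**

(i) *If $\psi:\mathbb R^m\to\mathbb R$ is homogeneous and 1-Lipschitzian for the Euclidean norm, then $\ell+\delta_m\psi$ is a uniform limit on the unit sphere of members of $\mathcal M_m$.*

(ii) *Let $C$ be admissible, $0\in C$ and $r>0$. There is $\theta\in(0,1]$ such that $F^\theta(\mathbf x)\in C$ for all $F\in\mathcal M_m$ and all $\mathbf x\in C^m$ with $\|x_1\|\ge r$.*

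*Proof* (i) Let $\xi,\eta$ be unit vectors, and write $\eta=c\xi+\eta'$ with $\eta'\perp\xi$. Put

$$e=\psi(\xi)\,\xi+\frac{\psi(\eta)-\psi(c\xi)}{|\eta'|^2}\,\eta',$$

omitting the second term if $\eta'=0$. Then $|e|\le2$, $e\cdot\xi=\psi(\xi)$ and $e\cdot\eta=\psi(\eta)$. The linear function $\zeta\mapsto\ell(\zeta)+\delta_m\,e\cdot\zeta$ has nonnegative coefficients with sum at most $1$, so it belongs to $\mathcal M_m$. It agrees with $\ell+\delta_m\psi$ at $\xi$ and $\eta$.

Given unit vectors $\xi^1,\dots,\xi^N$, apply Lemma 2.2 to the closure of $\{(F(\xi^1),\dots,F(\xi^N)):F\in\mathcal M_m\}$. It shows that $\ell+\delta_m\psi$ can be approximated from $\mathcal M_m$ on every finite subset of the sphere. All these functions have a common Lipschitz constant, and (i) follows.

(ii) If $C$ is stable, take $\theta=1$. Let $C$ be a ball. The point $\ell(\mathbf x)$ is a convex combination of points of $C$ in which the midpoint of $0$ and $x_1$ has weight $2/(m+1)$. By uniform convexity, its distance from the boundary has a positive lower bound depending only on $C$, $m$ and $r$. Since $\|F(\mathbf x)-\ell(\mathbf x)\|\le2m\operatorname{diam}C$, any sufficiently small $\theta$ will do. □

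**Lemma 2.4** *Let $\mathbf a:[0,\infty)\to X^k$ be bounded, let $b$ be a stationary curve, and put $\mathbf b(t)=(b(t+h_1),\dots,b(t+h_l))$. For $\varphi\in\mathcal E_{k+l}$ set*

$$N(t,s)=I_\varphi(\mathbf a(t),\mathbf b(t+s))\qquad(t\ge0,\ s\in\mathbb R).$$

*Suppose that $N(t+h,s)\le N(t,s)+\varepsilon(t)$ for all $h\ge0$ and all $s$, where $\varepsilon(t)\to0$. Then $N(t,s)$ converges as $t\to\infty$, uniformly in $s\in\mathbb R$.*

*Proof* We first show, without the monotonicity hypothesis, that for all sequences $\{t_i\}$ and $\{s_n\}$,

$$\lim_{i,\mathcal U}\lim_{n,\mathcal U}N(t_i,s_n)=\lim_{n,\mathcal U}\lim_{i,\mathcal U}N(t_i,s_n).\tag{2.5}$$

Write $\varphi=\varphi(\xi,\eta)$ with $\xi\in\mathbb R^k$ and $\eta\in\mathbb R^l$, and allow complex values. The functions $\varphi$ satisfying (2.5) form a closed linear space $\mathcal D$. It contains the functions of $\xi$ alone. It also contains the functions of $\eta$ alone, since for them $N$ is constant.

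Let $\chi$ be a continuous unitary character of the multiplicative group $\mathbb R\setminus\{0\}$. Let $f$ on $\mathbb R^k$ and $g$ on $\mathbb R^l$ be continuous functions with

$$f(c\xi)=\chi(c)|c|^{p/2}f(\xi),\qquad g(c\eta)=\chi(c)|c|^{p/2}g(\eta)\qquad(c\ne0).$$

We claim that $f(\xi)\overline{g(\eta)}\in\mathcal D$. The functions $f_t=f(\mathbf a(t))$ and $g_s=g(\mathbf b(s))$ are bounded in $L^2(\mu;\mathbb C)$. The real and imaginary parts of $g(\eta)\overline{g(\eta')}$ belong to $\mathcal E_{2l}$, so stationarity gives $(g_{t+s},g_{t+s'})=(g_s,g_{s'})$. Hence there are unitary operators $U_t$ on $H_0=\overline{\operatorname{span}}\{g_s:s\in\mathbb R\}$ with $U_tg_s=g_{t+s}$. If $P$ is the orthogonal projection onto $H_0$, then

$$N(t,s)=(f_t,g_{t+s})=(U_t^*Pf_t,\,g_s).$$

Both sides of (2.5) equal the inner product of the weak limits of $U_{t_i}^*Pf_{t_i}$ and $g_{s_n}$ along $\mathcal U$. This proves the claim.

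Now let $\varphi$ be arbitrary and real. Subtract $\varphi(\xi,0)+\varphi(0,\eta)$, and cut off near the sets $\xi=0$ and $\eta=0$. Since $\mathcal D$ is closed, this reduces the problem to $\varphi=\omega\kappa$, where $\omega=|\xi|^{p/2}|\eta|^{p/2}$ and $\kappa$ is a bounded continuous function on

$$\Pi=\{(\xi,\eta):\xi\ne0,\ \eta\ne0\}\big/(\mathbb R\setminus\{0\}).$$

The quotients $f\bar g/\omega$, for all $\chi$, span a unital self-adjoint algebra $\mathcal A$ of bounded continuous functions on $\Pi$. This algebra separates points. Indeed, take $f=\chi(e\cdot\xi)|e\cdot\xi|^{p/2}$ and $g=\chi(e'\cdot\eta)|e'\cdot\eta|^{p/2}$ with arbitrary vectors $e,e'$. The moduli of the resulting quotients determine the lines through $\xi$ and $\eta$, and their arguments determine the ratios $(e\cdot\xi)/(e'\cdot\eta)$.

Let $\gamma>0$. By the Stone–Weierstrass theorem and truncation, the uniform closure of $\mathcal A$ contains a real function $\kappa'$ such that $\|\kappa'\|_\infty\le\|\kappa\|_\infty$, and $|\kappa-\kappa'|\le\gamma$ on the compact part of the unit sphere where $\omega\ge\gamma$. Then $\omega\kappa'\in\mathcal D$, and $|\varphi-\omega\kappa'|\le\gamma(1+2\|\kappa\|_\infty)$ on the sphere. Thus $\varphi\in\mathcal D$, and (2.5) is proved.

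The monotonicity hypothesis implies that $N_\infty(s)=\lim_tN(t,s)$ exists and that $N(t,s)\ge N_\infty(s)-\varepsilon(t)$. If the convergence were not uniform, there would be $d>0$, $t_n\uparrow\infty$ and $s_n$ with $N(t_n,s_n)\ge N_\infty(s_n)+d$. Then

$$N(t_i,s_n)\ge N_\infty(s_n)+d-\varepsilon(t_i)\qquad(i\le n),$$

so the left side of (2.5) would exceed the right side by at least $d$. □

**Lemma 2.5** *Let $S$ be a semigroup on an admissible set $C$, with fixed point $0$. Let $a_1,\dots,a_k$ be orbits with $\inf_t\|a_1(t)\|>0$, and let $b$ be a stationary complete orbit. Put $m=k+l$ and*

$$\mathbf x(t,s)=\big(a_1(t),\dots,a_k(t),\,b(t+s+h_1),\dots,b(t+s+h_l)\big).$$

(i) *Every fixed convex combination $y(t,s)$ of the components of $\mathbf x(t,s)$ satisfies*

$$\lim_{t\to\infty}\ \sup_{h\ge0,\ s\in\mathbb R}\|S(h)y(t,s)-y(t+h,s)\|=0.\tag{2.6}$$

(ii) *For every $\varphi\in\mathcal E_m$, $I_\varphi(\mathbf x(t,s))$ converges as $t\to\infty$, uniformly in $s\in\mathbb R$.*

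*Proof* The family $\mathbf x(t,s)$ is bounded. Call a continuous homogeneous function $F$ *good* if $y(t,s)=F(\mathbf x(t,s))$ always lies in $C$ and satisfies (2.6). The functions $0,\xi_1,\dots,\xi_m$ are good, and goodness passes to uniform limits on the sphere.

Let $F_i$ be finitely many good functions, let $\nu_i>0$, and let $F(\xi)$ minimize $r\mapsto\sum\nu_i|r-F_i(\xi)|^p$. We claim that $F$ is good, provided that $y=F(\mathbf x)$ takes its values in $C$. Put $y_i=F_i(\mathbf x)$ and

$$V(t,s)=\sum_i\nu_i\|y(t,s)-y_i(t,s)\|^p=\min_{v\in X}\sum_i\nu_i\|v-y_i(t,s)\|^p.$$

By nonexpansiveness and the goodness of the $F_i$, there is $\varepsilon(t)\to0$, independent of $h$ and $s$, such that

$$V(t+h,s)\le\sum_i\nu_i\|S(h)y(t,s)-y_i(t+h,s)\|^p\le V(t,s)+\varepsilon(t).\tag{2.7}$$

Moreover $V=I_\varphi(\mathbf x)$ with $\varphi=\sum\nu_i|F-F_i|^p\in\mathcal E_m$. By Lemma 2.4, $V(t,s)$ converges uniformly in $s$. So, by (2.7), the value of the function $v\mapsto\sum\nu_i\|v-y_i(t+h,s)\|^p$ at $S(h)y(t,s)$ exceeds its minimum by an amount that tends to $0$, uniformly in $h$ and $s$. The minimizer is $y(t+h,s)$, and $\|\cdot\|^p$ is uniformly convex on bounded sets. Hence (2.6) holds, and the claim is proved.

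For $0<\beta<1$, the weights $\nu_1=(1-\beta)^{p-1}$ and $\nu_2=\beta^{p-1}$ give $F=(1-\beta)F_1+\beta F_2$. Thus convex combinations of good functions are good, which proves (i).

Choose $\theta$ by Lemma 2.3(ii). The claim and induction on the construction of $\mathcal M_m$ show that $F^\theta$ is good for every $F\in\mathcal M_m$. By Lemma 2.3(i), $\ell+\theta\delta_m\psi$ is good for every homogeneous 1-Lipschitzian $\psi$. The function $\ell$ is good as well. The $p$th power of the distance between the two corresponding curves is $(\theta\delta_m)^pI_{|\psi|^p}(\mathbf x(t,s))$, and by (2.6) it satisfies the hypothesis of Lemma 2.4. So (ii) holds for $\varphi=|\psi|^p$.

These functions span a dense subspace of $\mathcal E_m$. Indeed, by a partition of unity it is enough to consider a nonnegative $\varphi$ supported, on the sphere, in two small antipodal caps. Such a $\varphi$ equals $|\psi|^p$ for a continuous homogeneous $\psi$, and $\psi$ is a uniform limit on the sphere of homogeneous Lipschitzian functions. This proves (ii). □

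**Lemma 2.6** *Let $S$ be a semigroup on an admissible set $C$, with fixed point $0$. Suppose that all its orbits are $C^1$ solutions of $u'=-Au$, where $A:C\to X$ is continuous. Then every stationary complete orbit $w$ is constant.*

*Proof* We may assume that the constant $\|w(t)\|$ is positive. Fix $\tau\in\mathbb R$, put $\mathbf x(t)=(w(t),w(t+\tau))$, and choose $\theta$ by Lemma 2.3(ii) with $m=2$.

We repeat the preceding argument with exact orbits. If the curves $y_i=F_i(\mathbf x)$ are complete orbits and their mean $y$ lies in $C$, then (2.7) holds with $\varepsilon=0$, while $V$ is constant by stationarity. Uniqueness of the minimizer gives $S(h)y(t)=y(t+h)$. Consequently

$$\ell(\mathbf x(t))\qquad\text{and}\qquad\ell(\mathbf x(t))+\theta\delta_2\,\psi(\mathbf x(t))$$

are complete orbits for every homogeneous 1-Lipschitzian $\psi$. Subtracting their differential equations, we get

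$$\theta\delta_2\,\frac d{dt}\psi(\mathbf x(t))=A\big(\ell(\mathbf x(t))\big)-A\big(\ell(\mathbf x(t))+\theta\delta_2\psi(\mathbf x(t))\big).\tag{2.8}$$

Identify $\mathbb R^2$ with $\mathbb C$, and write $\zeta(t)=w(t)+iw(t+\tau)$. For odd $n$ let

$$\Psi_n(\rho e^{i\vartheta})=\frac{\rho}{n}\,e^{in\vartheta}.$$

The real and imaginary parts of $\Psi_n$ are homogeneous and 1-Lipschitzian. For fixed $t$ we have $\Psi_n(\zeta(t))\to0$ in $L^p$. Therefore (2.8) and the continuity of $A$ at the single point $\ell(\mathbf x(t))$ give

$$\Big\|\frac d{dt}\Psi_n(\zeta(t))\Big\|\to0\qquad(n\to\infty).$$

On the other hand, pass to a sequence of difference quotients that converges almost everywhere. The chain rule shows that, almost everywhere on the set where $\zeta(t)\ne0$,

$$\Big|\frac d{dt}\Psi_n(\zeta(t))\Big|=\Big(\frac{\rho'^2}{n^2}+\rho^2\vartheta'^2\Big)^{1/2}\ge\frac{|\operatorname{Im}(\overline{\zeta(t)}\,\zeta'(t))|}{|\zeta(t)|}.$$

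The right side does not depend on $n$, so it vanishes. Since $t$ and $\tau$ are arbitrary,

$$w(t)w'(s)=w(s)w'(t)\quad\text{a.e.},\qquad\text{for all }s,t\in\mathbb R.\tag{2.9}$$

The $C^1$ curve $w$ is supported on a set of $\sigma$-finite measure. It has a jointly measurable version that is locally absolutely continuous in time, with derivative $w'$, at almost every point. By (2.9) and Fubini's theorem, $r\mapsto w(t+r)w(t-r)$ has derivative zero almost everywhere. Thus $w(t+r)w(t-r)=w(t)^2$. Since $\|w\|$ is constant,

$$\int\big(|w(t+r)|^{p/2}-|w(t-r)|^{p/2}\big)^2d\mu=\|w(t+r)\|^p+\|w(t-r)\|^p-2\|w(t)\|^p=0.$$

So $w(t+r)$ and $w(t-r)$ have equal moduli and a nonnegative product. They are therefore equal, for all $t$ and $r$. □

## 3 Main results

**Theorem 3.1** *Let $C$ be an admissible subset of a real $L^p$ space $X$, $1<p<\infty$, $p\ne2$. Let $S$ be a semigroup on $C$ with a fixed point $z$, and let $u$ be an orbit. Given $t_n\to\infty$ and a free ultrafilter $\mathcal U$ on $\mathbb N$, let $w(r)$ be the weak limit of $u(t_n+r)$ along $\mathcal U$, for $r\in\mathbb R$. Then $w$ is a complete orbit of $S$, and $w-z$ is stationary.*

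*Proof* After a translation, $z=0$. Then $\|u(t)\|$ is nonincreasing and bounded by $R=\|u(0)\|$. If it tends to $0$, then $w=0$ and there is nothing to prove. So assume that $\inf_t\|u(t)\|>0$.

Put $X_0=X$ and $X_{k+1}=(X_k)_{\mathcal U}$, and extend $C$ and $S$ to these spaces. Define curves $b_k:\mathbb R\to X_k$ by $b_0=0$ and

$$b_{k+1}(r)=\left[\frac{k\,b_k(r)+u(t_n+r)}{k+1}\right].\tag{3.1}$$

The finitely many indices with $t_n+r<0$ are irrelevant.

We show by induction that each $b_k$ is a stationary complete orbit. This is clear for $k=0$. Assume it for $k$, and apply Lemma 2.5 in $X_k$ with $b=b_k$. Part (i), used with $t=t_n+r$ and $s=-t_n$, gives $S(h)b_{k+1}(r)=b_{k+1}(r+h)$.

To check stationarity, let $\varphi\in\mathcal E_m$. It is enough to consider shifts $h_1,\dots,h_m\ge0$. Put

$$N(t,s)=I_\varphi\left(\Big(\frac{k\,b_k(t+s+h_i)+u(t+h_i)}{k+1}\Big)_{i=1}^m\right).$$

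By Lemma 2.5(ii), $N(t,s)$ converges uniformly in $s$ to some $N_\infty(s)$. By (2.3),

$$I_\varphi\big((b_{k+1}(r+h_i))_{i=1}^m\big)=\lim_{\mathcal U}N(t_n+r,-t_n)=\lim_{\mathcal U}N_\infty(-t_n).$$

This does not depend on $r$, which completes the induction.

Next fix $r$ and put $\sigma_k=k(b_k(r)-w(r))\in X_k$. By (3.1),

$$\sigma_{k+1}=\big[\sigma_k+u(t_n+r)-w(r)\big].$$

The vectors $u(t_n+r)-w(r)$ have norm at most $2R$. They tend weakly to $0$ along $\mathcal U$ in $X$, and hence in $X_k$. So (2.2) gives $\|\sigma_{k+1}\|^q\le\|\sigma_k\|^q+c_p(2R)^q$, and therefore

$$\sup_r\|b_k(r)-w(r)\|\le2R\,c_p^{1/q}\,k^{1/q-1}\to0.$$

We have $w(r)\in C$ because $C$ is weakly closed. Since $S(h)$ is nonexpansive and each $b_k$ is a complete orbit, it follows that $S(h)w(r)=w(r+h)$. Finally, $I_\varphi$ has the same modulus of continuity in all the spaces $X_k$, and by (2.3) it is preserved by the embeddings $X\subset X_k$. Hence $w$ is stationary. □

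**Theorem 3.2** *Let $C$ be an admissible subset of a real $L^p$ space, $1<p<\infty$, $p\ne2$. Let $T:C\to C$ be continuous and pseudocontractive with $F(T)\ne\emptyset$. Then every solution $u:[0,\infty)\to C$ of* (1.2) *converges weakly to a point of $F(T)$. If $T$ is uniformly continuous on bounded sets, then also $\|u(t)-Tu(t)\|\to0$.*

*Proof* Let $A=I-T$, and let $S$ be the semigroup of Lemma 2.1. We may assume that $0\in F(T)$, so $u$ is bounded. Suppose that $t_n\to\infty$ and $u(t_n)\rightharpoonup y$. By Theorem 3.1, $y=w(0)$ for a stationary complete orbit $w$. By Lemma 2.6, $w$ is constant, and so $y\in F(T)$.

Let $y_1,y_2$ be two weak cluster points of $u$ at infinity. Both are fixed points, and after a translation $y_1=0$. If $\inf_t\|u(t)\|=0$, then $u(t)\to0$ and $y_2=0$. Otherwise apply Lemma 2.5(ii) with $a_1=u$, $a_2\equiv y_2$, $b=0$ and $\varphi=\xi_1|\xi_2|^{p-1}\operatorname{sgn}\xi_2$. It shows that $\langle u(t),j(y_2)\rangle$ converges. Both $0$ and $\|y_2\|^p$ are cluster values of this function, so again $y_2=0$. Hence $u$ converges weakly.

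Now let $A$ be uniformly continuous on bounded sets. As before, we may assume that $0\in F(T)$ and $\inf_t\|u(t)\|>0$. The mapping $A$ is bounded on bounded sets, so it extends termwise to a continuous mapping on $C_{\mathcal U}$. Moreover $(S(h)x-x)/h\to-Ax$ as $h\downarrow0$, uniformly on bounded sets. The orbits in $C_{\mathcal U}$ are therefore $C^1$ solutions of $v'=-Av$. The stationary complete orbit $b_1(r)=[u(t_n+r)]$ from (3.1) is then constant by Lemma 2.6. Thus $\lim_{\mathcal U}\|Au(t_n)\|=0$. Since $\|Au(t)\|$ is nonincreasing, it tends to $0$. □

We now turn to the iteration. We say that $T$ has *linear growth* if $\|Tx\|\le L(1+\|x\|)$ on $C$ for some $L$.

**Theorem 3.3** *Let $C$ be an admissible subset of a real $L^p$ space, $1<p<\infty$, $p\ne2$. Let $T:C\to C$ be continuous and pseudocontractive with $F(T)\ne\emptyset$. Let $\{x_n\}$ be given by* (1.3), *with steps satisfying* (1.5). *Assume that $\{x_n-Tx_n\}$ is bounded; this always holds if $T$ has linear growth. Then $\{x_n\}$ converges weakly to a point of $F(T)$. If $T$ is uniformly continuous on bounded sets, then also $\|x_n-Tx_n\|\to0$.*

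*Proof* Let $A=I-T$ and $z\in F(T)$. By (1.1) and (2.2),

$$\|x_{n+1}-z\|^q\le\|x_n-z\|^q+c_p\alpha_n^q\|Ax_n\|^q.\tag{3.2}$$

Under linear growth, the last term is at most a constant times $\alpha_n^q(1+\|x_n-z\|^q)$, so $\{x_n\}$ and $\{Ax_n\}$ are bounded by (1.5). In all cases, then, $K=\sup_n\|Ax_n\|$ is finite, and $\{x_n\}$ is bounded by (3.2).

Put $\tau_n=\sum_{k<n}\alpha_k$, and let $x(t)$ be the piecewise affine curve with $x(\tau_n)=x_n$. Fix $m$, and let $v(t)=S(t-\tau_m)x_m$ for $t\ge\tau_m$. Then $\|Av(t)\|\le\|Ax_m\|\le K$. For $n\ge m$ and $\tau_n<t<\tau_{n+1}$, accretivity and (2.1) give

$$\begin{aligned}\frac1q\frac d{dt}\|x(t)-v(t)\|^q&=-\langle Ax_n-Av(t),\,J(x(t)-v(t))\rangle\\&\le\langle Ax_n-Av(t),\,J(x_n-v(t))-J(x(t)-v(t))\rangle\\&\le2c_pK^q(t-\tau_n)^{q-1}.\end{aligned}$$

Integrating, we obtain

$$\|x_n-v(\tau_n)\|\le\eta_m:=K\Big(2c_p\sum_{k\ge m}\alpha_k^q\Big)^{1/q}\qquad(n\ge m).\tag{3.3}$$

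Since $\tau_n\to\infty$, Theorem 3.2 shows that $v(\tau_n)$ converges weakly to some $z_m\in F(T)$. By (3.3), every weak cluster point of $\{x_n\}$ lies within $\eta_m$ of $z_m$. As $\eta_m\to0$, there is only one such cluster point. It is the norm limit of $\{z_m\}$, so it belongs to $F(T)$.

If $A$ is uniformly continuous on bounded sets, then $Av(\tau_n)\to0$ for each $m$ by Theorem 3.2. Letting $n\to\infty$ and then $m\to\infty$ in (3.3) gives $Ax_n\to0$. □

If $C$ is bounded, linear growth is automatic. Also $F(T)\ne\emptyset$, by Browder's common fixed point theorem [25] applied to the commuting mappings $S(t)$. This gives the following corollary.

**Corollary 3.4** *Let $C$ be a closed ball, or any other bounded admissible set, in a real $L^p$ space, $1<p<\infty$, $p\ne2$. Let $T:C\to C$ be continuous and pseudocontractive. For every $x_1\in C$, the sequence*

$$x_{n+1}=\frac n{n+1}\,x_n+\frac1{n+1}\,Tx_n$$

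*converges weakly to a fixed point of $T$. If $T(C)$ is relatively compact, it converges in norm.*

*Proof* The steps satisfy (1.5), so Theorem 3.3 applies. In the compact case the sequence lies in the compact set $\overline{\operatorname{conv}}(\{x_1\}\cup T(C))$. □

Taking $C=X$ and $T=I-A$, we obtain a result on accretive equations.

**Corollary 3.5** *Let $X$ be a real $L^p$ space, $1<p<\infty$, $p\ne2$, and let $A:X\to X$ be continuous and accretive with $A^{-1}(0)\ne\emptyset$. Then every solution of $u'+Au=0$ converges weakly to a zero of $A$. If $A$ is bounded on bounded sets, then so does every sequence*

$$x_{n+1}=x_n-\frac{Ax_n}{(n+1)(1+\|Ax_n\|)}.$$

*Proof* The first assertion is Theorem 3.2. For the second, (3.2) shows that $\{x_n\}$ is bounded. Hence $\{Ax_n\}$ is bounded, the steps satisfy (1.5), and Theorem 3.3 applies. □

The next result shows that continuity cannot be replaced by demicontinuity, even when $C=X$ and $I-T$ has bounded range.

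**Theorem 3.6** *Let $1<p<\infty$, $p\ne2$, and let $X$ be real $L^p$ on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ with normalized measure. Let $\{\alpha_n\}\subset(0,1]$ satisfy* (1.5). *There is a demicontinuous pseudocontraction $T:X\to X$, with $T0=0$ and $\sup_x\|x-Tx\|<\infty$, such that* (1.2) *has a nonconstant periodic solution and some sequence* (1.3) *does not converge weakly.*

*Proof* Let $\operatorname{Sign}$ be the sign graph, with $\operatorname{Sign}0=[-1,1]$. For $x\in X$ we seek $g\in H^1(\mathbb T)$ with

$$g'\in\operatorname{Sign}(x-g)\quad\text{a.e.},\tag{3.4}$$

and we shall define $Ax=g'$.

We begin with a compactness observation. Suppose that $y_n\to x$ in $X$, that $0\le\varepsilon_n\to0$, and that $g_n\in H^1(\mathbb T)$ satisfy

$$\sigma_n:=\varepsilon_ng_n+g_n'\in\operatorname{Sign}(y_n-g_n)\quad\text{a.e.}\tag{3.5}$$

Since $\int g_n'^2=\int\sigma_ng_n'$, we have $\|g_n'\|_2\le1$, so the $g_n$ are equicontinuous. If a subsequence tended uniformly to $+\infty$, then $\int\sigma_n\to-1$ along it, whereas $\int\sigma_n=\varepsilon_n\int g_n$ would eventually be nonnegative. The limit $-\infty$ is excluded in the same way. So, along a subsequence, $g_n\to g$ uniformly and $\sigma_n\to g'$ weak$^*$ in $L^\infty$. Then $|g'|\le1$ and

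$$\int g'(x-g)=\lim\int\sigma_n(y_n-g_n)=\int|x-g|,$$

which is (3.4).

Differentiation is maximal monotone in $L^2(\mathbb T)$, and $g\mapsto\int|g-x|$ is finite, convex and continuous there. By Rockafellar's sum theorem [26], differentiation plus the subdifferential of this function is maximal monotone. Hence (3.5) is solvable with $y_n=x$ and $\varepsilon_n=1/n$, and so (3.4) has a solution.

If $g$ and $\tilde g$ both solve (3.4), then $(g-\tilde g)(g-\tilde g)'\le0$. By periodicity, $g-\tilde g$ is constant. Thus $Ax=g'$ is well defined, and $\|Ax\|\le1$. The compactness observation with $\varepsilon_n=0$ shows that $A$ is demicontinuous.

Let $g,\tilde g$ correspond to $x,\tilde x$. Monotonicity of $\operatorname{Sign}$ gives $(g'-\tilde g')\big((x-\tilde x)-(g-\tilde g)\big)\ge0$ pointwise. Since $r\mapsto|r|^{p-1}\operatorname{sgn}r$ is increasing,

$$\langle Ax-A\tilde x,\,j(x-\tilde x)\rangle\ge\int(g-\tilde g)'\,j(g-\tilde g)=\frac1p\int\big(|g-\tilde g|^p\big)'=0.$$

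So $A$ is accretive.

If $x$ is 1-Lipschitzian, then $g=x$ solves (3.4), and $Ax=x'$. Put $T=I-\varepsilon A$ with $\varepsilon>0$. Then $T0=0$, and $v(t)=\cos(\,\cdot-\varepsilon t)$ is a periodic solution of (1.2).

Start (1.3) at $x_1=\cos$. The derivation of (3.3) used only accretivity, the bound $K$ and the differential equation for $v$, so it applies here with $K=\varepsilon$ and $m=1$. For small $\varepsilon$ it gives $\|x_n-v(\tau_n)\|\le1/4$ for all $n$. Hence $\int x_n\cos$ stays within $1/4$ of $\frac12\cos(\varepsilon\tau_n)$. Since $\tau_n\to\infty$ and $\tau_{n+1}-\tau_n\to0$, these integrals do not converge. □

## 4 Applications

We return to the common solution problem of [8]. A multivalued accretive operator $B$ is *$m$-accretive* if $I+\lambda B$ is onto for every $\lambda>0$. Its resolvents $(I+\lambda B)^{-1}$ are then nonexpansive. In Hilbert space, $A$ is inverse strongly monotone exactly when $I-\lambda A$ is nonexpansive for some $\lambda>0$, and we use the latter condition in $L^p$.

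**Theorem 4.1** *Let $C$ be an admissible subset of a real $L^p$ space $X$, $1<p<\infty$, $p\ne2$. Let $T:C\to C$ be a continuous pseudocontraction of linear growth. Let $A:C\to X$ and $\lambda>0$ be such that $I-\lambda A$ is nonexpansive, and let $B$ be $m$-accretive with domain in $C$. Suppose that $\mathcal F=F(T)\cap(A+B)^{-1}(0)\ne\emptyset$ and that $\{\alpha_n\}\subset(0,1]$ satisfies* (1.5). *Then, for every $x_1\in C$, the sequence*

$$x_{n+1}=(1-\alpha_n)x_n+\frac{\alpha_n}2\Big(Tx_n+(I+\lambda B)^{-1}(x_n-\lambda Ax_n)\Big)\tag{4.1}$$

*converges weakly to a point of $\mathcal F$.*

*Proof* The mapping $W=(I+\lambda B)^{-1}(I-\lambda A)$ is a nonexpansive self-mapping of $C$ with $F(W)=(A+B)^{-1}(0)$. So $G=\frac12(T+W)$ is a continuous pseudocontraction of linear growth, and $\mathcal F\subset F(G)$. By Theorem 3.3, $\{x_n\}$ converges weakly to some $x\in F(G)$.

Take $z\in\mathcal F$. Then

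$$\langle x-Wx,\,j(x-z)\rangle=-\langle x-Tx,\,j(x-z)\rangle\le0,$$

so $\langle Wx-z,\,j(x-z)\rangle\ge\|x-z\|^p$. Since $\|Wx-z\|\le\|x-z\|$, strict convexity gives $Wx=x$. It follows that $Tx=x$, and so $x\in\mathcal F$. □

Let $W:C\to C$ be any nonexpansive mapping. The same proof gives the following corollary.

**Corollary 4.2** *Let $C$, $T$ and $\{\alpha_n\}$ be as in Theorem* 4.1, *and let $W:C\to C$ be nonexpansive with $F(T)\cap F(W)\ne\emptyset$. Then the sequence $x_{n+1}=(1-\alpha_n)x_n+\frac{\alpha_n}2(Tx_n+Wx_n)$, $x_1\in C$, converges weakly to a common fixed point of $T$ and $W$.*

**Remark 4.3** The restrictions on $p$ and $C$ cannot simply be dropped. For $p=2$, Corollary 3.4 fails by the example of [5], and Theorem 3.2 fails for $T(a,b)=(a+b,\,b-a)$ on $\mathbb R^2$, whose flow is a rotation. For every $p$, the span of $\cos$ and $\sin$ in $L^p(\mathbb T)$ is a Euclidean plane. Both examples can therefore be placed on closed convex subsets of $L^p(\mathbb T)$.

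**Remark 4.4** Compared with (1.4), scheme (4.1) has no intermediate point $y_n$ and no projection, and it needs no Lipschitz condition on $T$. Its convergence is weak, and we do not claim that the limit has minimum norm. Theorem 4.1 and Theorem SZ concern different spaces, so neither contains the other.

**Remark 4.5** Theorem 3.2 shows that the absence of rotations, known for finite-dimensional spaces [13] and for linear semigroups [15], holds in the weak topology for all continuous pseudocontractions with a fixed point on admissible subsets of real $L^p$, $p\ne2$. It needs neither the demipositivity of [11] nor the convergence condition of [12]. Corollary 3.4 gives a positive answer, on balls of these spaces, to the problem whose Hilbert space case was settled negatively in [5].
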